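# Asymptotic equivalence and unmixing of smooth nonparametric mixtures from repeated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much information repeated measurements carry about a nonparametric mixture whose component densities are $\beta$-Hölder on $[0,1]$ and bounded away from zero. For any fixed number of measurements, the data are asymptotically equivalent to Gaussian white noise if and only if $\beta>1/2$. No rank condition or bound on the number of components is needed. Suppose further that the number of components is known and that the parameter lies in a compact set on which a rank condition holds and labels are normalized. For $\beta>1/2$, a sample of $N$ unlabelled units can then be transformed into $(\rho+o_P(1))N$ units that are asymptotically indistinguishable, in total variation, from a random sample with observed labels. The constant $\rho>0$ is one minus the largest fraction of missing information, and it is optimal at interior parameter values. For $\beta\le 1/2$, with at least two components and an interior parameter value, the attainable size is $N^{2\beta+o(1)}$ and is never proportional to $N$.

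**Keywords:** asymptotic equivalence, finite mixture, Le Cam deficiency, missing information, repeated measurements.

## 1. Introduction

A finite mixture describes a population of groups whose labels were not recorded. With the labels, standard methods could be applied group by group. Without them, each estimator, test, and confidence set has to be rebuilt, and it is not evident how much has been lost.

Conditionally independent measurements identify the components without parametric restrictions; see Hall and Zhou (2003), Allman, Matias, and Rhodes (2009), and Vandermeulen and Scott (2019). Bonhomme, Jochmans, and Robin (2016) show that, with three measurements and a rank condition, one set of signed weights recovers every linear functional of a component. They derive limit distributions for such functionals, for minimum-distance estimators, and for kernel density estimators. Gassiat, Rousseau, and Vernet (2018) estimate the mixing proportions efficiently. For labels corrupted by a known mechanism, van Rooyen and Williamson (2015) bound the risk of learning. Each of these results concerns particular estimands or procedures.

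Le Cam's theory compares experiments for all bounded losses at once. Nussbaum (1996) proved that univariate density estimation is asymptotically equivalent to white noise when the Hölder exponent exceeds $1/2$. Brown and Zhang (1998) showed that this threshold is sharp, and Brown, Carter, Low, and Zhang (2004) and Ray and Schmidt-Hieber (2018) refined the approximation. For regression on $M$ variables with isotropic smoothness, the equivalence of Reiß (2008) requires an exponent above $M/2$. Among latent-variable models, Liese, Meister, and Kappus (2019) obtain a Gaussian approximation for the mixture Rasch model. We know of no such theory for mixtures with nonparametric components.

This paper provides one, for Hölder densities on $[0,1]$ that are bounded away from zero. Our first result is that a mixture with $M$ measurements is asymptotically equivalent to white noise precisely when the exponent exceeds $1/2$, for every fixed $M$. The approximation is uniform over all numbers of components and over failures of the rank condition. It holds, in fact, for densities with bounded mixed Hölder differences.

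Our second result says what unlabelled data are worth under a rank condition. Above the same threshold they can be converted into a labelled sample of proportional size, and we find the optimal proportion. Any method designed for labelled data can be run on the output and keeps its sampling distribution up to a vanishing error. It needs neither signed weights nor corrected standard errors. Our third result gives the exponent of the attainable sample size at and below the threshold.

The main tool is a comparison of Poisson and Gaussian experiments on a general sample space, proved without the Hungarian construction. We interpolate between the two in the manner of Lindeberg (1922) and realize the interpolation by a flow, as in Moser (1965). The flow treats coarse scales before fine ones, an ordering that also underlies Brown et al. (2004). The passage from local to global equivalence follows Nussbaum (1996). We make no claim that the resulting transformations are cheap to compute.

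Section 2 contains the Gaussian approximation and Section 3 the conversion to labelled data. Section 4 treats rough components and proves that the threshold is sharp.

## 2. Gaussian approximation

Each of $N$ independent units has a label $z$, equal to $k$ with probability $\omega_k$. Given $z=k$, its measurements $x=(x_1,\dots,x_M)$ are independent with density $f_k$. Only $x$ is observed, and its density is

$$p(x)=\sum_{k=1}^K\omega_k\prod_{m=1}^M f_k(x_m).\tag{2.1}$$

The number $M$ is fixed throughout.

ASSUMPTION 1 (SMOOTHNESS). *For constants $0<\beta\le1$ and $R>1$, each $f_k$ is a density on $[0,1]$ with $1/R\le f_k\le R$ and $|f_k(t)-f_k(\tilde t)|\le R|t-\tilde t|^\beta$.*

For experiments $\mathcal E=(P_\theta)$ and $\mathcal F=(Q_\theta)$, the deficiency and the Le Cam distance are

$$\delta(\mathcal E,\mathcal F)\equiv\inf_T\sup_\theta \mathrm{TV}(TP_\theta,Q_\theta),\qquad \Delta(\mathcal E,\mathcal F)\equiv\max\{\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E)\},$$

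where $T$ ranges over Markov kernels and TV is total variation. White noise with drift $g\in L^2$ is the Gaussian process $Y(\varphi)$, $\varphi\in L^2$, with mean $\langle g,\varphi\rangle$ and covariance $\langle\varphi,\tilde\varphi\rangle$. We identify it with its coordinates in an orthonormal basis.

We use two standard facts (see Le Cam and Yang 2000).

(a) The total variation between $n$-samples from $p$ and $q$, or between Poisson processes with intensities $np$ and $nq$, is at most $\sqrt n\|\sqrt p-\sqrt q\|_2$. Between two white noises it is at most half the $L^2$ distance of their drifts.

(b) If $P_\theta\ll P$, $Q_\theta\ll Q$, and $(X,Y)$ is a coupling of $P$ and $Q$, then
$$\Delta(\mathcal E,\mathcal F)\le\sup_\theta\mathbb E\Big|\frac{dP_\theta}{dP}(X)-\frac{dQ_\theta}{dQ}(Y)\Big|.$$
The conditional laws of the coupling serve as kernels.

To cover labelled data as well, we work on $\{1,\dots,K_0\}\times[0,1]^M$ with the uniform probability $\lambda$. For $I\subseteq\{1,\dots,M\}$, let $\square_Ig$ be the result of differencing $g$ between $x_m$ and $\tilde x_m$ in each coordinate $m\in I$, with $\square_\emptyset g=g$. Let $\|g\|_{\rm mix}$ be the smallest $A$ such that

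$$|\square_Ig|\le A\prod_{m\in I}|x_m-\tilde x_m|^\beta$$

for all $I$ and all arguments. Let $\mathcal P$ be the set of densities with $p\ge1/A$ and $\|p\|_{\rm mix}\le A$.

Mixed differences of a product factorize. Hence, with $K_0=1$ and $A=R^M$, the set $\mathcal P$ contains every mixture (2.1) that satisfies Assumption 1, whatever $K$ is. It also contains the corresponding continuous mixtures, and those whose measurements have different conditional densities.

Let $\mathcal E_N$ be the experiment of observing $N$ draws from $p$, and $\mathcal G_N$ that of observing white noise with drift $2\sqrt{Np}$. Put

$$\gamma_N\equiv N^{-\beta/(2\beta+1)},\qquad r_N\equiv\sqrt N\gamma_N^2=N^{-(2\beta-1)/(4\beta+2)}.$$

Constants $C$ do not depend on $N$ or on the unknown parameter. The symbol $\lesssim$ hides a factor $C(\log N)^C$.

THEOREM 1 (EQUIVALENCE).

*(i) If $1/2<\beta\le1$, then $\Delta(\mathcal E_N,\mathcal G_N)\lesssim r_N$ on $\mathcal P$. In particular, this holds on the set of all mixtures (2.1), with $K$ unrestricted, that satisfy Assumption 1.*

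*(ii) If $\beta\le1/2$, then $\liminf\Delta(\mathcal E_N,\mathcal G_N)>0$ on that set of mixtures, even if $K=1$ is imposed.*

Part (ii) is proved in Section 4.2.

### 2.1. A local comparison

In the next lemma, $\lambda$ is a probability measure on any standard Borel space and $p_0$ is a density with $1/A\le p_0\le A$. Let $\psi=(\psi_0',\dots,\psi_J')'$ be a finite vector of functions, orthonormal in $L^2(\lambda)$ and divided into blocks. Let $D_j\ge1$ satisfy $\sum_{i\le j}|\psi_i(x)|^2\le D_j$ for all $x$. For a vector $u$ divided in the same way, write $\ell_j\equiv u_j'\psi_j$ and $\ell\equiv\sum_j\ell_j$.

LEMMA 1 (LOCAL COMPARISON). *Let $u$ range over the vectors with*

$$\sum_j\sqrt{D_j}\,\|\ell_j\|_2\le a\le1,\qquad \sum_j\|\ell_j\|_\infty\le b.$$

*The Le Cam distance between a Poisson process with intensity $Np_0e^\ell$ and white noise with drift $\sqrt{Np_0}\,\ell$ is at most*

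$$C\big\{(\sqrt{J+1}+\log(N+1))\,a+\sqrt N\,b^2\big\},$$

*where $C$ depends only on $A$.*

The proof has four steps. Write $\mathbb E_0$ for integration over $x$ against $p_0\,d\lambda$.

*Interpolation.* Let $\Sigma\equiv\mathbb E_0[\psi\psi']$. Let $\Gamma$ be diagonal, with entries $(J+1)D_j$ in block $j$. For $0\le t\le N$, set

$$V_t\equiv(N-t)\Sigma+\Gamma\succeq A^{-1}(N-t+1)\,\mathrm I.\tag{2.2}$$

In experiment $\mathcal H_t$ we observe a Poisson process $\{x_i\}$ with intensity $tp_0e^\ell$ and an independent $G\sim\mathcal N(V_tu,V_t)$. Its likelihood ratio with respect to $u=0$ is $\exp(u'S-\Lambda_t)$, where

$$S\equiv G+\sum_i\psi(x_i)-t\,\mathbb E_0\psi,\qquad \Lambda_t\equiv t\,\mathbb E_0[e^\ell-1-\ell]+\tfrac12u'V_tu.$$

Thus $S$ is sufficient.

By sufficiency, $\mathcal H_N$ and $\mathcal H_0$ are equivalent to the two experiments in the lemma, each supplemented with an independent $\mathcal N(\Gamma u,\Gamma)$ vector. Replacing this vector by a $\mathcal N(0,\Gamma)$ vector costs at most $(u'\Gamma u)^{1/2}\le\sqrt{J+1}\,a$. It remains to bound $\Delta(\mathcal H_0,\mathcal H_N)$.

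*A flow that does not depend on $u$.* Let $\mu_t$ be the density of $S$ when $u=0$. It is the convolution of the $\mathcal N(0,V_t)$ density $\phi_t$ with a compensated compound Poisson law. Differentiating its characteristic function in $t$ gives

$$\partial_t\mu_t=\mathbb E_0\big[\mu_t(\cdot-\psi)-\mu_t+\psi'\nabla\mu_t-\tfrac12\psi'\nabla^2\mu_t\,\psi\big].\tag{2.3}$$

Join $0$ to $\psi(x)$, one block at a time, by the path

$$y(r,x)\equiv(\psi_0',\dots,\psi_{j-1}',(r-j)\psi_j',0,\dots,0)',\qquad j\le r\le j+1.$$

Dots denote derivatives in $r$. Define $H_y\mu\equiv\mu(\cdot-y)-\mu+y'\nabla\mu$. With $y$ in place of $\psi$, the bracket in (2.3) vanishes at $r=0$ and has derivative $-\dot y'\nabla H_y\mu_t$. Therefore

$$\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0,\qquad v_t\equiv\frac1{\mu_t}\int_0^{J+1}\mathbb E_0[\dot y\,H_y\mu_t]\,dr.$$

The density $\mu_t$ is positive and smooth, and $\psi$ is bounded. So $v_t$ is bounded and Lipschitz on compact sets, uniformly in $t$, and $\int_0^N\!\int|v_t|\mu_t<\infty$. Under these conditions, Proposition 8.1.8 of Ambrosio, Gigli, and Savaré (2008) applies to any weakly continuous solution of the continuity equation. It states that $dS_t/dt=v_t(S_t)$, started from $S_0\sim\mu_0$, almost surely has a solution on $[0,N]$, and that $S_t\sim\mu_t$.

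Apply fact (b) to the coupling $(S_0,S_N)$, and differentiate $\exp(u'S_t-\Lambda_t)$ along the flow. Writing $\mu_{t,u}(s)\equiv e^{u's-\Lambda_t}\mu_t(s)$ for the density of $S$ under $u$, we obtain

$$\Delta(\mathcal H_0,\mathcal H_N)\le\sup_u\int_0^N\big\|(u'v_t-\partial_t\Lambda_t)\,\mu_{t,u}\big\|_1\,dt.\tag{2.4}$$

*A cancellation.* Let $\zeta\equiv u'y$. Then $\dot\zeta=\ell_j$ on $(j,j+1)$, and $|\zeta|\le\min(a,b)$ because $\|\ell_j\|_\infty\le\sqrt{D_j}\|\ell_j\|_2$. Direct calculation gives

$$e^{u's-\Lambda_t}H_y\mu_t=e^\zeta H_y\mu_{t,u}-(e^\zeta-1)\,y'\nabla\mu_{t,u}+(e^\zeta-1-\zeta)\,\mu_{t,u}.$$

Moreover,

$$\int_0^{J+1}\mathbb E_0[\dot\zeta(e^\zeta-1-\zeta)]\,dr=\mathbb E_0[e^\ell-1-\ell-\ell^2/2]=\partial_t\Lambda_t.$$

The last term therefore cancels $\partial_t\Lambda_t$, leaving

$$(u'v_t-\partial_t\Lambda_t)\mu_{t,u}=\int_0^{J+1}\Big\{\mathbb E_0[\dot\zeta e^\zeta H_y\mu_{t,u}]-\mathbb E_0[\dot\zeta(e^\zeta-1)y]'\nabla\mu_{t,u}\Big\}dr.\tag{2.5}$$

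The density $\mu_{t,u}$ is the convolution of $\phi_t$ with a probability measure. Both operators in (2.5) commute with convolution. We may thus replace $\mu_{t,u}$ by $\phi_t$ when bounding $L^1$ norms.

*Two Gaussian bounds.* Fix $r\in(j,j+1)$ and put $h\equiv\ell_je^\zeta$. We have

$$H_y\phi_t(s)/\phi_t(s)=\exp(y'V_t^{-1}s-\tfrac12y'V_t^{-1}y)-1-y'V_t^{-1}s.$$

The inner product in $L^2(\phi_t)$ of two such functions, at $x$ and $\tilde x$, is $e^k-1-k$, where $k\equiv y(r,x)'V_t^{-1}y(r,\tilde x)$. Because $y'\Gamma^{-1}y\le1$, we have $|k|\le1$, and so $0\le e^k-1-k\le k^2$.

Now use $2|h(x)h(\tilde x)|\le h(x)^2+h(\tilde x)^2$, then $\mathbb E_0[yy']\preceq A\,\mathrm I$, and then (2.2). This gives

$$\big\|\mathbb E_0[hH_y\phi_t]\big\|_1^2\le\mathbb E_0\mathbb E_0\big[h(x)^2k^2\big]\le A\,\mathbb E_0\big[h^2|V_t^{-1}y|^2\big]\le\frac{CD_j\|\ell_j\|_2^2}{(N-t+1)^2}.$$

It is the ordering of the path that produces $D_j$ here instead of $D_J$.

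For the second term, Bessel's inequality shows that $w\equiv\mathbb E_0[\ell_j(e^\zeta-1)y]$ satisfies $|w|\le Cb\|\ell_j\|_\infty$. Also, $\|w'\nabla\phi_t\|_1\le(w'V_t^{-1}w)^{1/2}$.

Summing over $j$, the integrand in (2.4) is at most

$$\frac{Ca}{N-t+1}+\frac{Cb^2}{\sqrt{N-t+1}}.$$

Integration over $t$ proves Lemma 1. ∎

### 2.2. Mixed smoothness

Give the constant function level $0$, and give level $i\ge1$ to the Haar functions supported on intervals of length $2^{1-i}$. Let block $\psi_j$ consist of the products of $M$ such functions whose levels sum to $j$, multiplied by normalized indicators of the discrete coordinate. Let $\Pi_j$ be the orthogonal projection on this block.

For a fixed vector of levels, the functions have disjoint supports and modulus at most $(K_02^j)^{1/2}$. The projection on them is a signed local average, so it contracts the supremum norm. It is also an average of mixed differences, with steps $2^{-i_m}$, in the coordinates of positive level. At most $(j+1)^{M-1}$ vectors of levels sum to $j$. We may therefore take $D_j=K_0(j+1)^M2^j$, and

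$$\|\Pi_jg\|_\infty\le(j+1)^M\min\{\|g\|_\infty,\ 2^{-\beta j}\|g\|_{\rm mix}\}.\tag{2.6}$$

LEMMA 2 (PRELIMINARY ESTIMATION). *Let $0<\beta\le1$. The norms $\|\sqrt p\|_{\rm mix}$ and $\|\log p\|_{\rm mix}$ are bounded on $\mathcal P$. For any $\mathcal P'\subseteq\mathcal P$, each of $\mathcal E_N$ and $\mathcal G_N$ admits an estimator $\hat p$ with finitely many values, all in $\mathcal P'$, such that $\|\hat p-p\|_\infty\lesssim\gamma_N$ with probability at least $1-1/N$, for every $p\in\mathcal P'$.*

Let $F$ be the square root or the logarithm. Let $\bar p$ be the multilinear function on $[0,1]^I$ that interpolates the $2^{|I|}$ values entering $\square_Ip$. Then $1/A\le\bar p\le A$. For $I'\subseteq I$, the derivative $\partial_{I'}\bar p$ is an average of differences $\square_{I'}p$. The chain rule gives

$$\square_IF(p)=\int_{[0,1]^I}\sum_\pi F^{(|\pi|)}(\bar p)\prod_{I'\in\pi}\partial_{I'}\bar p,$$

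where $\pi$ ranges over partitions of $I$. This proves the first claim.

Next, estimate the coefficients of $p$ in $\mathcal E_N$, or of $\sqrt p$ in $\mathcal G_N$, by their empirical versions for $2^j\le N^{1/(2\beta+1)}$. Bernstein's inequality, or the Gaussian tail bound, shows that all errors are at most $C\sqrt{\log N/N}$ with probability at least $1-1/N$. By the disjoint supports and (2.6), the resulting series has uniform error $\lesssim\gamma_N$. The set $\mathcal P'$ is bounded and equicontinuous, so it has a finite $1/N$-net. Take the element of the net that best fits the series. ∎

### 2.3. Proof of Theorem 1(i)

First fix $p_0\in\mathcal P$ and consider only those $p\in\mathcal P$ with $\|p-p_0\|_\infty\lesssim\gamma_N$. Put $g\equiv\log(p/p_0)$, $J\equiv\lceil2\log_2N\rceil$, and $\ell_j\equiv\Pi_jg$. Lemma 2 and (2.6) give

$$\|\ell_j\|_\infty\lesssim\min(\gamma_N,2^{-\beta j}),\qquad\|g-\ell\|_\infty\lesssim1/N.$$

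Because $\beta>1/2$, Lemma 1 applies for large $N$ with $a\lesssim\gamma_N^{1-1/(2\beta)}=r_N$ and $b\lesssim\gamma_N$. Its bound is $\lesssim r_N$.

By fact (a), replacing the intensity $Np_0e^\ell$ by $Np$ costs $\lesssim N^{-1/2}$. On the Gaussian side,

$$\big\|2\sqrt{Np}-2\sqrt{Np_0}-\sqrt{Np_0}\,\ell\big\|_2\le C\sqrt N\big(\|g\|_\infty^2+\|g-\ell\|_\infty\big)\lesssim r_N.$$

So, locally, the Poisson experiment is within $\lesssim r_N$ of $\mathcal G_N$.

We remove the Poisson sample size by padding and shuffling, a device also used by Axelrod et al. (2024). Pad $n-m$ draws from $p$ with $m$ draws from $p_0$, and permute them at random. Let $\chi^2\equiv\int(p_0-p)^2/p\,d\lambda$. The chi-square divergence of the result from an $n$-sample from $p$ is

$$\mathbb E(1+\chi^2)^{|I\cap\tilde I|}-1\le(1+m\chi^2/n)^m-1,$$

where $I$ and $\tilde I$ are independent uniform $m$-subsets of $\{1,\dots,n\}$. The total variation is therefore at most $m\chi/\sqrt n$. To pass between size $N$ and a Poisson($N$) size, in either direction, discard or pad as needed. Then $n\ge N$ and $\mathbb Em\le\sqrt N$, so the cost is at most $\chi\lesssim\gamma_N\le r_N$.

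Finally, split the sample into halves. Use the first half and Lemma 2 to choose $p_0$, and apply the local kernels to exchange the second half for white noise. Then use this white noise to choose $p_0$, and exchange the first half. Each step works in both directions. Each is measurable because $p_0$ takes finitely many values. By sufficiency, the two independent white noises together are equivalent to $\mathcal G_N$. ∎

### 2.4. Weak identification

Theorem 1 also describes the model where the number of components is in doubt. Fix a density $f_0$ that satisfies Assumption 1, and let $e_k\equiv(f_k-f_0)/\sqrt{f_0}$.

COROLLARY 1 (NEARLY HOMOGENEOUS POPULATIONS). *Let Assumption 1 hold with $\beta>1/2$, and let $\epsilon_N=o(N^{-1/4})$. On the mixtures with $\|p-f_0^{\otimes M}\|_\infty\le\epsilon_N$, the experiment $\mathcal E_N$ is asymptotically equivalent to observing independent white noises on $[0,1]^r$, $r=1,\dots,M$, with drifts*

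$$\Big\{N\binom Mr\Big\}^{1/2}\sum_k\omega_k\,e_k^{\otimes r}.$$

To see this, put $p_0\equiv f_0^{\otimes M}$. The centered drift of $\mathcal G_N$ is $\sqrt N(p-p_0)/\sqrt{p_0}+o(1)$. Expand $p/\sqrt{p_0}=\sum_k\omega_k(\sqrt{f_0}+e_k)^{\otimes M}$ over subsets of coordinates. Since $e_k\perp\sqrt{f_0}$, different subsets lie in orthogonal subspaces. The subsets of size $r$ give independent observations of the same signal, and their sum is sufficient. ∎

## 3. Unmixing

Now let $K$ be known and $M\ge3$. Write $\theta\equiv(\omega,f_1,\dots,f_K)$ and

$$\|\theta-\tilde\theta\|\equiv\max_k\{|\omega_k-\tilde\omega_k|+\|f_k-\tilde f_k\|_\infty\}.$$

Let $d\equiv\lfloor(M-1)/2\rfloor$.

ASSUMPTION 2 (RANK). *The parameter set $\Theta$ is compact in this norm, and no two of its elements differ only by a relabelling. At each $\theta\in\Theta$, all $\omega_k$ are positive and $f_1^{\otimes d},\dots,f_K^{\otimes d}$ are linearly independent.*

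The last requirement holds if the $f_k$ are linearly independent, as in Bonhomme, Jochmans, and Robin (2016). When $M\ge2K-1$ it holds for any distinct components (Vandermeulen and Scott 2019). Labels can be normalized, for instance, by ordering the component means with a minimum gap. We call $\theta$ *interior* if $\Theta$ contains every parameter obtained by a sufficiently small change of $\omega$, and of the $f_k$ in $\beta$-Hölder norm.

Let $Q_\theta$ be the law of a labelled unit $(z,x)$, and let $\mathcal L_n$ be the experiment of observing $n$ such units. An *unmixing rule* is a sequence of Markov kernels, free of $\theta$, that map $N$ unlabelled units to an integer $\hat n$ and to $\hat n$ labelled units, such that

$$\sup_{\theta\in\Theta}\mathbb E_\theta\,\mathrm{TV}\big(\text{law of the units given }\hat n,\ Q_\theta^{\hat n}\big)\to0.$$

The output units are synthetic. The labels of the original units remain uncertain however large $N$ is.

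For square-integrable $g=(g_1,\dots,g_K)$, let $s_g(z,x)\equiv\sum_mg_z(x_m)$. Up to centering, these are the scores of the labelled model. Define

$$\rho(\theta)\equiv\inf_{g:\ \mathrm{var}_\theta(s_g)>0}\frac{\mathrm{var}_\theta(\mathbb E_\theta[s_g\mid x])}{\mathrm{var}_\theta(s_g)}.\tag{3.1}$$

Then $1-\rho$ is the largest fraction of missing information. In parametric models this is the quantity that governs the speed of the EM algorithm (Dempster, Laird, and Rubin 1977).

THEOREM 2 (EXCHANGE RATE). *Let Assumptions 1 and 2 hold with $\beta>1/2$. Then $\rho$ is continuous and bounded away from zero on $\Theta$.*

*(i) There is an unmixing rule with $\hat n/N\to\rho(\theta)$ in probability, uniformly on $\Theta$.*

*(ii) If $\theta$ is interior and $c>\rho(\theta)$, then $\liminf\delta(\mathcal E_N,\mathcal L_{\lfloor cN\rfloor})>0$, and no unmixing rule has $\Pr_\theta(\hat n\ge cN)\to1$.*

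Discarding surplus units gives a version with a fixed sample size.

COROLLARY 2 (ALL PROCEDURES). *Under the conditions of Theorem 2, let $c<\min_\Theta\rho$. There is a transformation of $N$ unlabelled units with the following property. Every statistic of $\lfloor cN\rfloor$ labelled units, computed on the output, has its labelled-data distribution up to a total-variation error that vanishes uniformly over $\Theta$ and over statistics. If interior points are dense in $\Theta$, this fails for every $c>\min_\Theta\rho$.*

### 3.1. Re-weighting

Fix $\theta_0\in\Theta$. Let $w_k$ be the element of the span of the $f_{0j}^{\otimes d}$ that satisfies $\int w_kf_{0j}^{\otimes d}=1\{j=k\}$. By compactness, these functions are bounded uniformly in $\theta_0$. Put

$$\tau_k(x)\equiv w_k(x_1,\dots,x_d)\,w_k(x_{d+1},\dots,x_{2d}).$$

For $d=1$ these are, up to scale, weights of the kind introduced by Bonhomme, Jochmans, and Robin (2016).

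Let $\theta\in\Theta$ and $\eta\equiv\|\theta-\theta_0\|$. The measure $\mathbb E_\theta[\tau_k1\{x_M\in\cdot\}]$ has density

$$h_k=\sum_j\omega_j\Big(\int w_kf_j^{\otimes d}\Big)^2f_j=\omega_kc_k^2f_k+O(\eta^2),\tag{3.2}$$

where $c_k\equiv\int w_kf_k^{\otimes d}=1+O(\|f_k-f_{0k}\|_\infty)$. The other components enter only at second order, because $\tau_k$ has two factors.

LEMMA 3 (STABILITY). *Under Assumptions 1 and 2, $\|\theta-\theta_0\|\le C\|p_\theta-p_{\theta_0}\|_\infty$ on $\Theta$. Further, $\rho$ is continuous and bounded away from zero.*

Injectivity follows from the joint-diagonalization argument of those authors. Suppose that $p_\theta=p_{\theta_0}$, and let $O_{kj}\equiv(\omega_j/\omega_{0k})^{1/2}\int w_kf_j^{\otimes d}$. Integrating both densities against $w_k\otimes w_l$ gives

$$\operatorname{diag}(f_{0k}(t))=O\operatorname{diag}(f_j(t))\,O'.$$

Integration in $t$ shows that $O$ is orthogonal. Hence $O_{kj}\ne0$ implies $f_{0k}=f_j$. The components are distinct, so $O$ is a permutation matrix and the matched proportions agree. By Assumption 2, $\theta=\theta_0$.

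In general, let $\epsilon\equiv\|p_\theta-p_{\theta_0}\|_\infty+\eta^2$. By (3.2), $\|\omega_kc_k^2f_k-\omega_{0k}f_{0k}\|_\infty\le C\epsilon$. Integration gives $|\omega_kc_k^2-\omega_{0k}|\le C\epsilon$. It follows in turn that $\|f_k-f_{0k}\|_\infty$, $|c_k-1|$, and $|\omega_k-\omega_{0k}|$ are at most $C\epsilon$. Thus $\eta\le C\epsilon$, which proves the inequality for small $\eta$. For other $\eta$ it follows from compactness and injectivity.

To bound $\rho$, take $\theta=\theta_0$ and put $\sigma^2\equiv\mathbb E[\mathbb E[s_g\mid x]^2]$. Write $\mathbb E_k$ for expectation given $z=k$. Each summand of $s_g$ involves a single measurement, so it leaves at least one factor of $\tau_k$ untouched. That factor has mean zero given $z\ne k$. Therefore

$$\omega_k\big|\mathbb E_k[s_g\tau_k\varphi(x_M)]\big|=\big|\mathbb E[s_g\tau_k\varphi(x_M)]\big|\le C\sigma\|\varphi\|_2.$$

With $\varphi=g_k-\mathbb E_kg_k$, the left side is $\omega_k\mathrm{var}_k(g_k)$. Hence $\mathrm{var}_k(g_k)\le C\sigma^2$. With $\varphi=1$, we have $\mathbb E_k[s_g\tau_k]=M\,\mathbb E_kg_k+O(\mathrm{var}_k(g_k)^{1/2})$. Hence $|\mathbb E_kg_k|\le C\sigma$. Together these give $\mathbb E[s_g^2]\le C\sigma^2$. Centering $s_g$ preserves its form, so $\rho\ge1/C$.

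Finally,

$$1-\rho=\sup_g\frac{\inf_h\mathbb E[(s_g-h(x))^2]}{\inf_{t\in\mathbb R}\mathbb E[(s_g-t)^2]}.$$

If $|\log(dQ_\theta/dQ_{\theta_0})|\le\epsilon$, each infimum changes by a factor between $e^{-\epsilon}$ and $e^\epsilon$. This proves continuity. ∎

### 3.2. Proof of Theorem 2

Apply Lemma 2 to $\lceil N/\log N\rceil$ of the units. By Lemma 3, this yields a finitely-valued estimate $\theta_0\in\Theta$ with $\|\theta-\theta_0\|\lesssim\gamma_N$, except on an event of uniformly vanishing probability. Condition on such a value. Let $N_1$ be the number of remaining units, and set

$$\hat n\equiv\lfloor\rho(\theta_0)N_1\rfloor.$$

Then $\hat n/N\to\rho(\theta)$ uniformly. A subscript $0$ now refers to $\theta_0$.

The labelled density $q_\theta(k,x)\equiv K\omega_kf_k^{\otimes M}(x)$ belongs to a class $\mathcal P$ with $K_0=K$. Theorem 1 therefore applies to both experiments. It suffices to convert white noise with drift $2\sqrt{N_1p_\theta}$ into white noise with drift $2\sqrt{\hat nq_\theta}$.

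We have $\log(q_\theta/q_0)=s_g$ for $g_k=\log(f_k/f_{0k})+M^{-1}\log(\omega_k/\omega_{0k})$. Also $p_\theta/p_0=\mathbb E_0[e^{s_g}\mid x]$ and $\|s_g\|_\infty\lesssim\gamma_N$. So, up to errors $\lesssim r_N$ in $L^2$,

$$2\sqrt{N_1p_\theta}-2\sqrt{N_1p_0}=\sqrt{N_1p_0}\;\mathbb E_0[s_g\mid x],\qquad 2\sqrt{\hat nq_\theta}-2\sqrt{\hat nq_0}=\sqrt{\hat nq_0}\;s_g.$$

By (3.1) and $\rho\le1$, every $g$ satisfies $\hat n\,\mathbb E_0[s_g^2]\le N_1\mathbb E_0[\mathbb E_0[s_g\mid x]^2]$. The linear map that sends the first right-hand side to the second is thus well defined and is a contraction. Extend it by continuity, and by zero on the orthogonal complement, to a contraction $U$. This operator depends only on $\theta_0$ and $N$.

We now use the classical comparison of linear Gaussian experiments (Hansen and Torgersen 1974). If $Y$ is white noise with drift $e$, and $W$ is independent white noise without drift, then

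$$\varphi\mapsto Y(U^*\varphi)+W\big((\mathrm I-UU^*)^{1/2}\varphi\big)$$

is white noise with drift $Ue$. Subtract $2\sqrt{N_1p_0}$ from the drift, apply this kernel, and add $2\sqrt{\hat nq_0}$. By fact (a), the error is $\lesssim r_N$. This proves (i).

For (ii), choose Lipschitz $g_k$ for which the ratio in (3.1) is below $c$. This is possible by density. The law proportional to $q_\theta e^{ts_g}$ is that of a labelled mixture with components proportional to $f_ke^{tg_k}$. It lies in $\Theta$ for small $t$.

Along this path, the unlabelled and labelled Fisher informations at $t=0$ are $i_0=\mathrm{var}(\mathbb E[s_g\mid x])$ and $i_1=\mathrm{var}(s_g)$, with $i_0<ci_1$. Compare $t=0$ with $t=N^{-1/2}$. By local asymptotic normality, the total variations in $\mathcal E_N$ and $\mathcal L_{\lfloor cN\rfloor}$ converge to

$$2\Phi(\sqrt{i_0}/2)-1\quad\text{and}\quad2\Phi(\sqrt{ci_1}/2)-1,$$

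where $\Phi$ is the standard normal distribution function. The second limit is larger, and no kernel can increase total variation. This proves the first claim.

The two unlabelled laws are contiguous. If $\hat n\ge cN$ with probability tending to one under the first, the same holds under the second. Keeping $\lfloor cN\rfloor$ output units then gives the same contradiction. ∎

## 4. Rough components

THEOREM 3 (ATTAINABLE SAMPLE SIZE). *Let Assumptions 1 and 2 hold with $\beta\le1/2$.*

*(i) If $n\le N^\kappa$ for a fixed $\kappa<2\beta$, then $\delta(\mathcal E_N,\mathcal L_n)\to0$.*

*(ii) If $K\ge2$, $\Theta$ has an interior point, and $n\ge c\min\{N,N^{2\beta}\log^2N\}$ for a fixed $c>0$, then $\liminf\delta(\mathcal E_N,\mathcal L_n)>0$.*

### 4.1. Construction

Choose $\max(\kappa,0)<\kappa_1<2\beta$ and $\kappa_1/(2\beta)<\kappa_2<1$. Put $n_1\equiv\lfloor N^{\kappa_1}\rfloor$, and divide $[0,1]$ into $B\equiv\lceil N^{\kappa_2}\rceil$ equal bins. Since $\kappa_1<\kappa_2$, we can fix an integer $H$ with $B(n_1/B)^{H+1}\to0$.

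Use one third of the data to obtain $\theta_0$ with $\eta=\|\theta-\theta_0\|\lesssim\gamma_N$, and condition on it. Because $4\beta/(2\beta+1)\ge2\beta$,

$$\sqrt{n_1}\,(\eta^2+B^{-\beta})\to0.\tag{4.1}$$

We first produce $2n_1$ draws from each $f_k$. From the second third of the data, form $KH$ batches with independent Poisson sizes of mean $N'\equiv N/(6KH)$. There are enough units with probability tending to one. Assign $H$ batches to each $k$.

Fix $k$ and a bin. For a large constant $C_0$, define

$$\hat\xi_i\equiv\frac{C_0n_1}{N'}\sum_{\text{batch }i}\tau_k(x)\,1\{x_M\in\text{bin}\},\qquad i=1,\dots,H.$$

These variables are independent across batches and bins. By (3.2), their mean is $\xi=C_0n_1\int_{\rm bin}h_k\asymp n_1/B$. By Bernstein's inequality, each lies in $[0,2\xi]$ except with probability $2e^{-N/(CB)}$. Clip them to $[0,1]$. This changes their mean by $O(e^{-N/(CB)})$.

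Draw a count that equals $r\in\{0,\dots,H\}$ with probability

$$\pi_r\equiv\sum_{i=r}^H\frac{(-1)^{i-r}}{r!\,(i-r)!}\,\hat\xi_1\cdots\hat\xi_i.$$

The $\pi_r$ sum to one by the binomial theorem. They are nonnegative because the terms alternate and decrease in modulus. The expectation of $\pi_r$ is the degree-$H$ Taylor polynomial of the Poisson probability, evaluated at the clipped mean. The count is therefore within $C\xi^{H+1}+Ce^{-N/(CB)}$ of Poisson($\xi$) in total variation. These errors sum to $o(1)$ over bins.

Place the points uniformly within their bins and order them at random. For $C_0$ large, there are at least $2n_1$ points with probability tending to one. Up to $o(1)$ in total variation, the first $2n_1$ are independent draws from the normalized histogram of $h_k$. That density is $f_k+O(\eta^2+B^{-\beta})$. By (4.1) and fact (a), we may treat them as draws from $f_k$, independently across $k$.

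It remains to produce labels. The first $n_1$ draws, grouped into $d$-tuples, estimate $c_k$ with error $O_P(n_1^{-1/2})$. The average of $\tau_k$ over the last third of the data estimates $\omega_kc_k^2$ with error $O_P(\eta^2+N^{-1/2})$. Dividing, and projecting on the simplex, gives $\hat\omega=\omega+o_P(n^{-1/2})$. Draw $n$ labels from $\hat\omega$, and give each of them $M$ unused draws from its component. All bounds are uniform on $\Theta$, so this proves Theorem 3(i). ∎

### 4.2. Lower bounds

Like Brown and Zhang (1998), we separate experiments by asking for the locations of many small perturbations. The perturbations used here are sparse and one-sided.

Divide $[0,1]$ into $N$ equal blocks, each of $L\ge2$ equal cells. Mark one cell in each block, independently and uniformly. Let $b$ be a tent of height one on each marked cell, and zero elsewhere. Put

$$h\equiv\varepsilon\,\{b-1/(2L)\},\qquad\varepsilon\equiv\varepsilon_0(NL)^{-\beta}.$$

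The function $h$ integrates to zero on each block, and its Hölder seminorm is at most $2\varepsilon_0$. For a small constant $\varepsilon_0$, the following families lie in the parameter sets of Theorems 1(ii) and 3(ii), respectively.

(A) Take $K=1$ and $f_1=1-h$.

(B) Start from an interior $\theta_0$. Set $f_1=f_{01}+c_0h$ and $f_2=f_{02}-h$, with $c_0\equiv\omega_{02}(2R)^{-2M}$, and leave the rest unchanged.

In both families, regard $p(x)$ as a function of $b(x_1),\dots,b(x_M)\in[0,1]$. It is nonincreasing in each of them, by the choice of $c_0$ in (B). Its logarithmic derivatives are bounded in modulus by $C\varepsilon$.

Consider the task of naming one cell in each of $n'$ distinct blocks. Let $X$ be the number of named cells that are marked, and put $\bar\nu\equiv\min\{\log N,MN/n'\}$. Probabilities below include the choice of marks.

LEMMA 4 (MARKED CELLS). *In either family there is a constant $C_1$, free of $L$ and $n'$, with the following property. Suppose that $n'/L\to\infty$, $\alpha\to0$, $\alpha\ge C_1\varepsilon\bar\nu/L$, and $\liminf\alpha^2n'/L>0$. Then every sequence of randomized rules in $\mathcal E_N$ satisfies*

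$$\limsup\Pr\{X\ge n'(1+\alpha)/L\}<1/2.$$

Let $\nu$ be the number of measurements in a block. It is a sum of independent variables bounded by $M$, and its mean is bounded. By Chernoff's bound, $\nu\le\log N$ in all blocks with probability tending to one. Work on this event.

Condition on the data and on the marks in all other blocks. Compare the likelihood of marking a given cell with the value that the likelihood would take if $b$ vanished on the block. By monotonicity, the ratio lies between $1-C\varepsilon\nu'$ and $1$, where $\nu'$ counts the measurements in that cell. Every cell therefore has posterior probability at most

$$\frac1{L-C\varepsilon\nu}\le\frac{1+2C\varepsilon\nu/L}{L}.$$

Given the data and the named cells, $X$ is thus stochastically dominated by a sum of independent Bernoulli variables with the probabilities on the right.

The average of $\nu$ over any $n'$ blocks is at most $\bar\nu$. With $C_1=4C$, the dominating sum has mean at most $n'(1+\alpha/2)/L$. Its variance is of exact order $n'/L$. The Berry–Esseen theorem gives the claim. ∎

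Suppose that another experiment admits a rule whose hits are independent, each with probability at least $(1+\alpha)/L$. For that rule, the probability in Lemma 4 is at least $1/2-o(1)$. The deficiency of $\mathcal E_N$ with respect to that experiment is then bounded away from zero. We exhibit such a rule in each case.

*Proof of Theorem 1(ii).* Use family (A) with $n'=N$, so that $\bar\nu\le M$. For each cell, evaluate the white noise at the tent on that cell, viewed as a function of $x_1$. These statistics are independent Gaussians with a common variance.

The integral $\int\sqrt{f_1}$ does not depend on the marks. All unmarked cells therefore share one mean. The mean for a marked cell is lower by $t\asymp\varepsilon/\sqrt L$ standard deviations, with constants free of $L$. In each block, name the cell with the smallest statistic. With $Z_1,\dots,Z_L$ independent standard normals, the probability of a hit is

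$$L^{-1}\,\mathbb E\exp\big(t\max_iZ_i-t^2/2\big)\ge(1+t/2)/L$$

for small $t$, because $\mathbb E\max_iZ_i\ge\pi^{-1/2}$.

Take $\alpha=t/2$ and let $L$ be a large constant. Then $\alpha\ge C_1\varepsilon M/L$, and $\alpha^2N/L\asymp N^{1-2\beta}$ is bounded away from zero. Lemma 4 applies. ∎

*Proof of Theorem 3(ii).* Deficiency is nondecreasing in $n$. We may therefore take $c\le1$ and $n=\lceil c\min\{N,N^{2\beta}\log^2N\}\rceil$. Use family (B), with $n'\equiv\lfloor\omega_{01}n/(4R)\rfloor$.

Go through the labelled units in order. Whenever a unit has label $1$ and its first measurement lies in a block not yet used, name the cell that contains it. Stop after $n'$ cells. Until then, each unit contributes a cell with conditional probability at least $3\omega_{01}/4$. So $n'$ cells are obtained with probability tending to one.

The sequence of labels and of blocks of first measurements is independent of the marks, because $h$ integrates to zero on each block. Given this sequence, the hits are independent. A block has mass at most $R/N$ under $f_{01}$, and its marked cell gains mass at least $c_0\varepsilon/(4NL)$. Each hit therefore has probability at least $(1+\alpha)/L$, with $\alpha\equiv c_0\varepsilon/(4R)$.

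Take $L=\lceil C_2\bar\nu\rceil$ with $C_2$ large, so that $\alpha\ge C_1\varepsilon\bar\nu/L$. Then $n'/L\to\infty$ and

$$\alpha^2n'/L\asymp\frac{n}{N^{2\beta}L^{1+2\beta}}.$$

If $\beta<1/2$, then $L\le C\log N$. If $\beta=1/2$, then $L$ is bounded. In both cases the ratio is bounded away from zero, and Lemma 4 applies. ∎

The logarithmic factors in Theorem 3, and the boundary case $c=\min_\Theta\rho$ in Corollary 2, are left open.
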